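\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\allowdisplaybreaks

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CM}{\mathcal{M}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Proof of the Central Limit Theorem for Linear Eigenvalue
Statistics of Random Band Matrices under the Poincar\'e Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M$ be an $n\times n$ real symmetric periodic band matrix of bandwidth
$b_n$, with entries $b_n^{-1/2}w_{jk}$ inside the band. The $w_{jk}$, $j\le k$,
are independent and centred, have prescribed variances and off-diagonal fourth
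moments, and satisfy a uniform Poincar\'e inequality. We give a short proof that
$\sqrt{b_n/n}\,[\Tr\phi(M)-\E\Tr\phi(M)]\stackrel{d}{\to}N(0,V(\phi))$ when
$b_n\to\infty$, $b_n/n\to0$, and $\phi$ has a continuous derivative vanishing at
infinity. This contains the theorem of Jana, Saha and Soshnikov, with one term of
their formula for $V(\phi)$ corrected. The proof compares the gradient of
$\Tr\phi(M)$ with that of a sum of independent variables, which gives normality,
and with that of a sum over cycles, which gives the variance.
\end{abstract}

\noindent\textbf{Keywords:} Random band matrix, central limit theorem, linear
eigenvalue statistics, Poincar\'e inequality, Chebyshev polynomials,
self-avoiding paths.

\section{Introduction:}

Random band matrices lie between Wigner matrices, in which any two indices
interact, and one-dimensional random operators, in which only nearby indices do.
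When the bandwidth $b_n$ tends to infinity and is $o(n)$, their eigenvalues obey
the semicircle law \cite{MPK}. This article concerns the fluctuations around that
law. We write $\alpha_n\ll\beta_n$ for $\alpha_n/\beta_n\to0$.

In 2013, Li and Soshnikov \cite{LS} obtained a Central Limit Theorem (CLT) for
linear eigenvalue statistics when $\sqrt n\ll b_n\ll n$ and the entries satisfy
the Poincar\'e inequality. Jana, Saha and Soshnikov \cite{JSS} gave a second
proof in this setting, for an arbitrary diagonal variance and test functions in
the Sobolev space $H^s$, $s>5/2$. Both proofs derive an equation for the
characteristic function, by a cumulant expansion in \cite{LS} and by Schur
complements in \cite{JSS}, and both find the variance by a weighted count of Dyck
paths. In 2015, Shcherbina \cite{Shch} used resolvents and the martingale CLT to
cover all $1\ll b_n\ll n$ and $s>2$. Her theorem allows a variance profile and
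needs only $4+\varepsilon$ moments, and we do not reprove it in that generality.
Adhikari, Jana and Saha \cite{AJS} applied Chatterjee's second order Poincar\'e
inequality \cite{Cha} to polynomial test functions, for $b_n\ge\log n$ and
symmetrically distributed entries that are smooth images of Gaussian variables.
That method does not identify the variance.

Here we prove the theorem of \cite{JSS} from one principle: by the Poincar\'e
inequality, two functions of the matrix with close gradients have close
fluctuations. The gradient of $\Tr\phi(M)$ is $\phi'(M)$, and we need it
\emph{only to leading order}. We use the principle twice. First, cutting the band
into long diagonal blocks barely changes $\phi'(M)$, so the statistic is close to
a sum of independent variables. Second, $\phi'(M)$ is close to a sum over
self-avoiding paths, which is exactly the gradient of a sum over cycles. Distinct
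cycles are uncorrelated, so the variance can be read off. We need no Schur
complements, cumulant expansions, martingale CLT, equations for products of
resolvents, or enumeration of Dyck paths, and we do not assume the semicircle
law. The condition $b_n\gg\sqrt n$ plays no role.

The ingredients have precedents. The Poincar\'e inequality is used to bound
variances of linear statistics in \cite{AZ,LS}, and cutting a weakly dependent
sum into blocks goes back to Bernstein \cite{Ber}. Chebyshev polynomials are
known to diagonalize the limiting covariance for full matrices \cite{Joh,AZ}. Our
Lemma \ref{lem:rec} is an approximate form of the classical recurrence for
non-backtracking walks; see Sodin \cite{Sod} and the references there. The
closest predecessor of our variance computation is the work of Banerjee and Ma
\cite{BM}, who approximate traces of Chebyshev polynomials of a random adjacency
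matrix by signed cycles, using F\"uredi--Koml\'os enumeration. What we add is to
make both comparisons between gradients, where crude second moment bounds
suffice.

We turn to the model. Let $b_n<n/2$ be positive integers, and for
$1\le j,k\le n$ put $|j-k|_n=\min\{|j-k|,\,n-|j-k|\}$. The matrix
$M=(m_{jk})_{n\times n}$ has entries
\begin{equation}\label{eq:model}
m_{jk}=m_{kj}=
\begin{cases}
b_n^{-1/2}w_{jk}&\text{if }|j-k|_n\le b_n,\\
0&\text{otherwise},
\end{cases}
\qquad j\le k,
\end{equation}
where the $w_{jk}$ are independent real random variables with
\begin{equation}\label{eq:moments}
\E[w_{jk}]=0,\qquad \E[w_{jj}^2]=\sigma^2,\qquad \E[w_{jk}^2]=1\quad(j<k).
\end{equation}
Their laws may depend on $j,k,n$. For a test function $\phi$ we study
\[
\CM_n(\phi)=\sqrt{\frac{b_n}{n}}\,\sum_{i=1}^n\phi(\lambda_i)
=\sqrt{\frac{b_n}{n}}\,\Tr\phi(M),
\]
where $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $M$. Centring is denoted
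by $Y^\circ=Y-\E[Y]$.

\section{Main Results:}

\begin{thm}\label{thm:main}
Let $M$ be given by \eqref{eq:model} and \eqref{eq:moments}, with
$1\ll b_n\ll n$. Suppose that:
\begin{enumerate}[(i)]
\item there is $m>0$, independent of $j,k,n$, such that
$\Var(g(w_{jk}))\le m^{-1}\E[g'(w_{jk})^2]$ for every continuously
differentiable $g:\R\to\R$;
\item the off-diagonal $w_{jk}$ have a common fourth moment $\mu_4$, independent
of $n$;
\item $\phi:\R\to\R$ is continuously differentiable and $\phi'(x)\to0$ as
$|x|\to\infty$.
\end{enumerate}
Then $\Var\CM_n(\phi)\to V(\phi)$ and
$\CM_n^\circ(\phi)\stackrel{d}{\to}N(0,V(\phi))$, where
\begin{equation}\label{eq:V}
V(\phi)=\kappa_4a_2^2+\frac{\sigma^2}{2}a_1^2+\sum_{k\ge2}k\gamma_ka_k^2,
\end{equation}
with $\kappa_4=\mu_4-3$ and
\[
a_k=\frac1\pi\int_0^\pi\phi(2\sqrt2\cos\theta)\cos k\theta\,d\theta,\qquad
\gamma_k=\frac1\pi\int_{-\infty}^\infty\Big(\frac{\sin s}{s}\Big)^kds.
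\]
Equivalently, with $L=[-2\sqrt2,2\sqrt2]$,
\begin{equation}\label{eq:Vint}
\begin{split}
V(\phi)={}&\frac{\kappa_4}{16\pi^2}
\Big(\int_L\frac{(4-\mu^2)\phi(\mu)}{\sqrt{8-\mu^2}}\,d\mu\Big)^2
+\frac{\sigma^2}{16\pi^2}
\Big(\int_L\frac{\mu\phi(\mu)}{\sqrt{8-\mu^2}}\,d\mu\Big)^2\\
&+\frac1{8\pi^4}\int_L\int_L\sqrt{(8-x^2)(8-y^2)}\,\big(F(x,y)-\pi\big)\,\phi'(y)
\int_L\frac{\phi(x)-\phi(\mu)}{(x-\mu)\sqrt{8-\mu^2}}\,d\mu\,dx\,dy,
\end{split}
\end{equation}
where $F(x,y)$, $x\ne y$, is the improper integral
\[
F(x,y)=2\int_{-\infty}^\infty
\frac{u-u^3}{2(1-u^2)^2-u(1+u^2)xy+u^2(x^2+y^2)}\,ds,\qquad u=\frac{\sin s}{s}.
\]
\end{thm}

If $\phi\in H^s$ with $s>3/2$, then $t\hat\phi(t)$ is integrable by the
Cauchy--Schwarz inequality, and (iii) follows from the Riemann--Lebesgue lemma.
Thus Theorem \ref{thm:main} covers every case of \cite[Theorem 1]{JSS}, where
$s>5/2$ and $\sqrt n\ll b_n\ll n$.

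\begin{rem}
The kernel $F$ and the first two terms of \eqref{eq:Vint} are those of
\cite{JSS}. The third term differs from the one in the arXiv text of \cite{JSS},
which needs correcting. That term integrates $\sqrt{(8-x^2)(8-y^2)}\,F(x,y)$
against the product of
\[
\int_L\frac{\mu\phi(\mu)}{(x-\mu)^r\sqrt{8-\mu^2}}\,d\mu,\qquad r=1,2,
\]
and these integrals diverge in general. Suppose that they are read as a principal
value and a finite part, and let $\phi(x)=x^2$ on $L$. They then equal
$-\pi(x^2+4)$ and $2\pi x$, and the term vanishes because $F(-x,-y)=F(x,y)$. The
variance would be $4\kappa_4$, which is negative for uniformly distributed
entries. Formula \eqref{eq:V} gives $4\kappa_4+8$, in agreement with a direct
computation of $\Var\Tr M^2$. For $\sigma^2=2$, the contribution of $-\pi$ in
\eqref{eq:Vint} cancels the second term, and we recover exactly the formula of Li
and Soshnikov \cite[(2.3)]{LS}.
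\end{rem}

\section{Proof of Theorem \ref{thm:main}:}

Put $b=b_n$, $D=2b$, $H=(h_{ij})=M/\sqrt2$ and $f(x)=\phi(\sqrt2x)$, so that
$\Tr\phi(M)=\Tr f(H)$. Call $i$ and $j$ \emph{neighbours} if $0<|i-j|_n\le b$.
Every index has $D$ neighbours, and $\E[h_{ij}^2]=1/D$ for neighbours $i,j$.
Random $n\times n$ matrices are measured in the Hilbert space norm
\[
\|X\|^2=\frac1n\E\Tr X^*X=\frac1n\sum_{i,j}\E|X_{ij}|^2.
\]
Multiplying $X$ on either side by a random matrix of operator norm at most $1$
does not increase $\|X\|$. In particular $\|g(X)\|\le\sup|g|$ for real symmetric
$X$.

Let $C_0$ be the space of continuous functions $\R\to\C$ vanishing at infinity,
with the supremum norm. By (iii), $f'\in C_0$. The functions
$r_z(x)=(z-x)^{-1}$, $z\notin\R$, span a dense subspace of $C_0$. This is the
Stone--Weierstrass theorem, since the identity $(z'-z)r_zr_{z'}=r_z-r_{z'}$ shows
that their closed span is an algebra.

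For a real $C^1$ function $\Phi$ of a real symmetric matrix, let $\nabla\Phi(X)$
be the symmetric matrix such that the derivative of $\Phi$ at $X$ in any
symmetric direction $Z$ is $\Tr(\nabla\Phi(X)Z)$. We have
$\nabla\Tr f(X)=f'(X)$. This is clear for polynomials, and follows in general by
$C^1$ approximation on compact intervals.

The proof rests on two propositions. The first is the Poincar\'e inequality in
matrix form.

\begin{prop}\label{prop:PI}
If $\Phi$ is $C^1$, and $\Phi$ and $\nabla\Phi$ grow at most polynomially, then
\[
\Var\Phi(H)\le\frac1{mb}\,\E\Tr\big[(\nabla\Phi(H))^2\big]
=\frac{n}{mb}\,\|\nabla\Phi(H)\|^2.
\]
\end{prop}

\begin{proof}
A law satisfying the Poincar\'e inequality has all moments finite, and a product
of laws satisfying it with constant $m$ satisfies it with the same constant (see
\cite[Section 4.4]{AGZ} and \cite{Led}). Hence
$\Var\Phi(H)\le m^{-1}\sum\E[(\partial\Phi(H)/\partial w_{ij})^2]$, the sum being
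over $i\le j$ in the band. Now substitute
$\partial\Phi(H)/\partial w_{ij}=(2-\delta_{ij})D^{-1/2}(\nabla\Phi(H))_{ij}$.
\end{proof}

The second proposition describes a function of $H$ to leading order. A
\emph{path} of length $k\ge0$ from $v_0$ to $v_k$ is a sequence
$p=(v_0,\dots,v_k)$ of \emph{distinct} indices in which consecutive indices are
neighbours. Its weight is $h_p=h_{v_0v_1}\cdots h_{v_{k-1}v_k}$. Let $P_k$ be the
matrix whose $(i,j)$ entry is the total weight of the paths of length $k$ from
$i$ to $j$. Thus $P_0=I$, and $P_k=0$ for $k\ge n$. Different paths from $i$ to
$j$ have different edge sets, so their weights are orthogonal in $L^2$. There are
at most $nD^k$ paths of length $k$, each with $\E[h_p^2]=D^{-k}$. Therefore
\begin{equation}\label{eq:orth}
P_0,P_1,P_2,\dots\ \text{ are mutually orthogonal, and }\ \|P_k\|\le1.
\end{equation}
The Chebyshev polynomials $U_k(2\cos\theta)=\sin((k+1)\theta)/\sin\theta$ form an
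orthonormal basis of $L^2(\rho)$, where
$\rho(dx)=\frac1{2\pi}\sqrt{4-x^2}\,dx$ on $[-2,2]$. By \eqref{eq:orth}, the map
that replaces $U_k$ by $P_k$,
\[
J_ng=\sum_{k\ge0}\Big(\int gU_k\,d\rho\Big)P_k,
\]
satisfies $\|J_ng\|\le\|g\|_{L^2(\rho)}$.

\begin{prop}\label{prop:paths}
For every $g\in C_0$, we have $\|g(H)-J_ng\|\to0$ as $n\to\infty$.
\end{prop}

The proof is in the Appendix. We now deduce the theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}:]
Split $\{1,\dots,n\}$ into $q=\lfloor\sqrt{n/b}\rfloor$ intervals, each with at
most $2n/q$ elements. Note that $q\to\infty$ and $qb/n\to0$. Let $H_1,\dots,H_q$
be the corresponding diagonal blocks of $H$. The variables
\[
Y_l=\sqrt{b/n}\,\big(\Tr f(H_l)\big)^\circ,\qquad 1\le l\le q,
\]
are centred and independent. The next two subsections show that
\begin{equation}\label{eq:blocks}
\E\Big[\Big(\CM_n^\circ(\phi)-\sum_{l=1}^qY_l\Big)^2\Big]\to0,\qquad
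\sum_{l=1}^q\E[Y_l^4]\to0,
\end{equation}
and that, with $V(\phi)$ given by \eqref{eq:V},
\begin{equation}\label{eq:varlimit}
\Var\CM_n(\phi)\to V(\phi)<\infty.
\end{equation}
If $V(\phi)=0$, then \eqref{eq:varlimit} alone gives the convergence in
distribution. Otherwise $\Var\sum_lY_l\to V(\phi)>0$, and Lyapunov's CLT gives
$\sum_lY_l\stackrel{d}{\to}N(0,V(\phi))$. By \eqref{eq:blocks},
$\CM_n^\circ(\phi)$ has the same limit. The equality of \eqref{eq:V} and
\eqref{eq:Vint} is a deterministic identity, checked in
Section \ref{sec:integral}.
\end{proof}

\subsection{Proof of equation \eqref{eq:blocks}:}

Let $\widetilde X$ be obtained from $X$ by setting all entries outside the $q$
diagonal blocks to zero. Row $i$ of $H-\widetilde H$ vanishes unless $i$ is among
the first $b$ or the last $b$ elements of its interval, and every row of
$H-\widetilde H$ has expected squared length at most $1$. Hence
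\[
\|H-\widetilde H\|^2\le 2qb/n\to0.
\]
The resolvent identity gives
$\|r_z(H)-r_z(\widetilde H)\|\le|\Im z|^{-2}\|H-\widetilde H\|\to0$. By density,
$\|g(H)-g(\widetilde H)\|\to0$ for every $g\in C_0$.

The map $X\mapsto\widetilde X$ is an orthogonal projection and
$f'(\widetilde X)$ is block diagonal, so the gradient of
$X\mapsto\Tr f(\widetilde X)$ is $f'(\widetilde X)$. By
Proposition \ref{prop:PI},
\[
\frac bn\Var\big[\Tr f(H)-\Tr f(\widetilde H)\big]
\le\frac1m\|f'(H)-f'(\widetilde H)\|^2\to0.
\]
Since $\Tr f(\widetilde H)=\sum_l\Tr f(H_l)$, this is the first assertion.

For the second, put $\varepsilon=2\sup|f'|^2/(mq)$. Regarded as a function of
$H$, the variable $Y_l$ satisfies
\[
\frac1{mb}\Tr\big[(\nabla Y_l)^2\big]=\frac1{mn}\Tr\big[f'(H_l)^2\big]
\le\varepsilon .
\]
Proposition \ref{prop:PI}, applied to $Y_l$ and to $Y_l^2$, gives
$\E[Y_l^2]\le\varepsilon$ and $\Var(Y_l^2)\le4\varepsilon\E[Y_l^2]$. Hence
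$\sum_l\E[Y_l^4]\le5q\varepsilon^2=O(1/q)$. \qed

\subsection{Finding the limit of the variance \eqref{eq:varlimit}:}

For $k\ge1$ consider the sum over cycles
\[
S_k(X)=\sum_{v_1,\dots,v_k\text{ distinct}}
X_{v_1v_2}X_{v_2v_3}\cdots X_{v_kv_1}.
\]
In particular $S_1(X)=\Tr X$ and $S_2(X)=\sum_{i\ne j}X_{ij}^2$. Removing any one
of the $k$ factors leaves a path of length $k-1$, so
\begin{equation}\label{eq:gradS}
\nabla S_k(H)=kP_{k-1}.
\end{equation}
On the other hand, integration by parts gives
\[
\int f'U_{k-1}\,d\rho
=\frac2\pi\int_0^\pi f'(2\cos\theta)\sin\theta\sin k\theta\,d\theta=ka_k.
\]
Hence $\sum_kk^2a_k^2=\int (f')^2\,d\rho<\infty$ and
$J_nf'=\sum_{k\ge1}ka_kP_{k-1}$. Proposition \ref{prop:PI}, together with
\eqref{eq:gradS} and \eqref{eq:orth}, yields for every $K$
\begin{equation}\label{eq:cycles}
\Big(\frac{mb}{n}\Var\Big[\Tr f(H)-\sum_{k=1}^Ka_kS_k(H)\Big]\Big)^{1/2}
\le\|f'(H)-J_nf'\|+\Big(\sum_{k>K}k^2a_k^2\Big)^{1/2}.
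\end{equation}

It remains to compute the covariances of the variables $S_k=S_k(H)$. They are
uncorrelated. Indeed, $S_1$ involves only diagonal entries and the others involve
none. If $2\le l<k$, each term of $S_k$ is a product of $k$ independent centred
entries, and any given term of $S_l$ misses one of them. Since there are $nD/2$
unordered pairs of neighbours,
\[
\frac bn\Var S_1=\frac{\sigma^2}2,\qquad
\frac bn\Var S_2=\frac bn\cdot\frac{nD}2\cdot\frac{4(\mu_4-1)}{D^2}=\kappa_4+2.
\]
For $k\ge3$, let $N_k$ be the number of paths $(v_1,\dots,v_k)$ whose ends are
neighbours. Each monomial occurs $2k$ times in $S_k$, once for each starting
point and direction. Thus
\[
\frac bn\Var S_k=\frac bn\cdot\frac{N_k}{2k}\cdot\frac{(2k)^2}{D^k}
=k\,\frac{N_k}{nD^{k-1}}.
\]
Once $n>kb$, the last fraction is the probability that a walk on $\mathbb Z$ with
$k-1$ independent steps, uniform on $\{\pm1,\dots,\pm b\}$, repeats no point and
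ends within distance $b$ of its start. A repetition has probability at most
$k^2/D$. The steps divided by $b$ converge in law to independent variables $t_i$
uniform on $[-1,1]$. So the fraction tends to
\[
\mathbb P(|t_1+\dots+t_{k-1}|\le1).
\]
For every $k\ge2$ this probability is twice the density of $t_1+\dots+t_k$ at
$0$, and so equals $\gamma_k$ by Fourier inversion. In particular $\gamma_2=1$
and $0\le\gamma_k\le1$, so the series \eqref{eq:V} converges. We have shown that
for fixed $K\ge2$,
\[
\lim_{n\to\infty}\frac bn\Var\Big[\sum_{k=1}^Ka_kS_k\Big]
=\kappa_4a_2^2+\frac{\sigma^2}2a_1^2+\sum_{k=2}^Kk\gamma_ka_k^2.
\]
By Proposition \ref{prop:paths}, the right side of \eqref{eq:cycles} tends to $0$
when $n\to\infty$ and then $K\to\infty$. The triangle inequality for the standard
deviation now gives \eqref{eq:varlimit}. \qed

\section{Appendix}

The proof of Proposition \ref{prop:paths} uses the fact that the matrices $P_k$
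nearly satisfy the Chebyshev recurrence $xU_k=U_{k+1}+U_{k-1}$.

\begin{lem}\label{lem:rec}
Put $P_{-1}=0$ and $R_k=HP_k-P_{k+1}-P_{k-1}$. Then
$\|R_k\|\le C(k+1)D^{-1/2}$ for all $k\ge0$, where $C$ depends only on $\sigma$
and $\mu_4$.
\end{lem}

\begin{proof}
The entry $(HP_k)_{ij}$ is the sum of $h_{iv_0}h_p$ over the paths
$p=(v_0,\dots,v_k)$ with $v_k=j$. The paths that avoid $i$ contribute
$(P_{k+1})_{ij}$. Every other path has $v_r=i$ for exactly one $r$. Denoting the
contribution of these paths by $(Q_r)_{ij}$, we get
\[
HP_k=P_{k+1}+Q_0+Q_1+\dots+Q_k.
\]

\noindent\textbf{Case $r\ne1$: the new edge closes a cycle.}
A nonzero term $h_{iv_0}h_p$ of $(Q_r)_{ij}$ is a product of $k+1$ independent
centred entries, with second moment at most $(1+\sigma^2)D^{-k-1}$. Its edges
form a cycle through $i$ (a loop if $r=0$) together with a path from $i$ to $j$.
They determine $p$ up to the direction of the cycle. So each monomial occurs at
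most twice in $(Q_r)_{ij}$, and different monomials are orthogonal. For fixed
$r$, each of the at most $nD^k$ paths contributes to just one pair $(i,j)$. Hence
\[
\|Q_r\|^2\le\frac2n\cdot nD^k\cdot(1+\sigma^2)D^{-k-1}=\frac{2(1+\sigma^2)}D.
\]

\noindent\textbf{Case $r=1$: the new edge repeats the first one.}
Here $k\ge1$. Summing first over $v_0$ gives
\[
(Q_1-P_{k-1})_{ij}=\sum_ph_p\xi_p,\qquad \xi_p=\sum_{v\notin p}h_{iv}^2-1,
\]
where $p$ now runs over the paths of length $k-1$ from $i$ to $j$. The variable
$\xi_p$ is independent of $h_p$. Its variance is at most $\mu_4/D$, and
$|\E\xi_p|\le k/D$ because $p$ contains fewer than $k$ neighbours of $i$.

The terms $h_p\xi_p$ are orthogonal. To see this, follow two different paths
$p,p'$ backwards from $j$, and let $e$ be the edge that $p$ takes when they first
separate. Since $p'$ repeats no index, $e$ is not an edge of $p'$. Since both
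paths reach $i$ at the same step, $e$ does not contain $i$. So the entry indexed
by $e$ occurs in $h_p\xi_ph_{p'}\xi_{p'}$ only as a single factor of $h_p$, and
this product has mean zero. Consequently
\[
\|Q_1-P_{k-1}\|^2\le\|P_{k-1}\|^2\Big(\frac{\mu_4}D+\frac{k^2}{D^2}\Big)
\le\frac{\mu_4+k^2}{D}.
\]
The triangle inequality over $r=0,\dots,k$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:paths}:]
Both $g(H)$ and $J_ng$ are linear in $g$ and have norm at most $\sup|g|$. By
density it suffices to take $g=r_z$ with $z\notin\R$. Write $z=\zeta+\zeta^{-1}$
with $0<|\zeta|<1$. The generating function of the Chebyshev polynomials reads
$r_z=\sum_{k\ge0}\zeta^{k+1}U_k$, uniformly on $[-2,2]$. Hence
$J_nr_z=\sum_{k\ge0}\zeta^{k+1}P_k$, and the following sum telescopes:
\[
(z-H)J_nr_z
=\sum_{k\ge0}\Big[(\zeta^k+\zeta^{k+2})P_k-\zeta^{k+1}(P_{k+1}+P_{k-1}+R_k)\Big]
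=I-\sum_{k\ge0}\zeta^{k+1}R_k.
\]
Multiply by $(z-H)^{-1}$, whose operator norm is at most $|\Im z|^{-1}$. By
Lemma \ref{lem:rec},
\[
\|r_z(H)-J_nr_z\|\le\frac{C}{|\Im z|\sqrt D}\sum_{k\ge0}(k+1)|\zeta|^{k+1}\to0.
\qedhere
\]
\end{proof}

\subsection{Proof of \eqref{eq:Vint}:}\label{sec:integral}

This subsection only rewrites \eqref{eq:V} in terms of the kernel used in
\cite{JSS,LS}. The substitution $\mu=2\sqrt2\cos\theta$ identifies the first two
terms of \eqref{eq:V} and \eqref{eq:Vint}.

For the third term, let $\nu(dx)=\frac1{4\pi}\sqrt{8-x^2}\,dx$ on $L$. The
polynomials $e_k(x)=U_k(x/\sqrt2)$ are orthonormal in $L^2(\nu)$. For $|u|<1$,
$x=2\sqrt2\cos\theta$ and $y=2\sqrt2\cos\psi$, summing geometric series gives
\begin{align*}
K_u(x,y):=\sum_{k\ge0}u^ke_k(x)e_k(y)
&=\frac{1-u^2}{|1-ue^{i(\theta+\psi)}|^2\,|1-ue^{i(\theta-\psi)}|^2}\\
&=\frac{2(1-u^2)}{2(1-u^2)^2-u(1+u^2)xy+u^2(x^2+y^2)}.
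\end{align*}
Take $u=\sin s/s$. Since $\int u\,ds=\pi$, we have $F-\pi=\int u(K_u-1)\,ds$.
The norm of $K_u-1$ in $L^1(\nu\otimes\nu)$ is at most $2$, because $K_u$ is
positive with integral $1$. It is also at most the $L^2$ norm
$|u|/\sqrt{1-u^2}$, and hence at most $4|u|$ in all cases. As
$\int u^2\,ds<\infty$, Fubini's theorem shows that
$F-\pi\in L^1(\nu\otimes\nu)$ and that, for $k,l\ge1$,
\begin{equation}\label{eq:kernel}
\iint(F(x,y)-\pi)\,e_{k-1}(x)e_{l-1}(y)\,\nu(dx)\nu(dy)=
\begin{cases}
\pi\gamma_k&\text{if }k=l\ge2,\\
0&\text{otherwise}.
\end{cases}
\end{equation}

Suppose first that $\phi$ is a polynomial on $L$, so that
$\phi(2\sqrt2\cos\theta)=a_0+2\sum_{k\ge1}a_k\cos k\theta$ is a finite sum.
Differentiation and the classical identity
\[
\int_0^\pi\frac{\cos k\theta-\cos k\psi}{\cos\theta-\cos\psi}\,d\psi
=\pi\,\frac{\sin k\theta}{\sin\theta}
\]
give
\[
\phi'(y)=\frac1{\sqrt2}\sum_{k\ge1}ka_ke_{k-1}(y),\qquad
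\int_L\frac{\phi(x)-\phi(\mu)}{(x-\mu)\sqrt{8-\mu^2}}\,d\mu
=\frac\pi{\sqrt2}\sum_{k\ge1}a_ke_{k-1}(x).
\]
By \eqref{eq:kernel}, the third term of \eqref{eq:Vint} equals
\[
\frac{(4\pi)^2}{8\pi^4}\cdot\frac\pi2\sum_{k\ge2}ka_k^2\cdot\pi\gamma_k
=\sum_{k\ge2}k\gamma_ka_k^2.
\]
Both this series and the third term of \eqref{eq:Vint} are continuous quadratic
forms on $C^1(L)$: the former because $\sum_kk^2a_k^2\le2\sup_L|\phi'|^2$, the
latter because $F-\pi\in L^1(\nu\otimes\nu)$. Polynomials are dense in $C^1(L)$,
so the two forms coincide. \qed

\begin{thebibliography}{99}

\bibitem{AJS}
K.~Adhikari, I.~Jana, and K.~Saha.
Linear eigenvalue statistics of random matrices with a variance profile.
arXiv:1901.09404, 2019.

\bibitem{AGZ}
G.~W. Anderson, A.~Guionnet, and O.~Zeitouni.
\emph{An Introduction to Random Matrices}.
Cambridge University Press, 2010.

\bibitem{AZ}
G.~W. Anderson and O.~Zeitouni.
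A CLT for a band matrix model.
\emph{Probab. Theory Related Fields}, 134(2):283--338, 2006.

\bibitem{BM}
D.~Banerjee and Z.~Ma.
Optimal hypothesis testing for stochastic block models with growing degrees.
arXiv:1705.05305, 2017.

\bibitem{Ber}
S.~Bernstein.
Sur l'extension du th\'eor\`eme limite du calcul des probabilit\'es aux sommes de
quantit\'es d\'ependantes.
\emph{Math. Ann.}, 97:1--59, 1927.

\bibitem{Cha}
S.~Chatterjee.
Fluctuations of eigenvalues and second order Poincar\'e inequalities.
\emph{Probab. Theory Related Fields}, 143:1--40, 2009.

\bibitem{JSS}
I.~Jana, K.~Saha, and A.~Soshnikov.
Fluctuations of linear eigenvalue statistics of random band matrices.
\emph{Theory Probab. Appl.}, 60(3):407--443, 2016. arXiv:1412.2445.

\bibitem{Joh}
K.~Johansson.
On fluctuations of eigenvalues of random Hermitian matrices.
\emph{Duke Math. J.}, 91(1):151--204, 1998.

\bibitem{Led}
M.~Ledoux.
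\emph{The Concentration of Measure Phenomenon}.
American Mathematical Society, 2001.

\bibitem{LS}
L.~Li and A.~Soshnikov.
Central limit theorem for linear statistics of eigenvalues of band random
matrices.
\emph{Random Matrices Theory Appl.}, 2(4):1350009, 2013. arXiv:1304.6744.

\bibitem{MPK}
S.~A. Molchanov, L.~A. Pastur, and A.~M. Khorunzhii.
Limiting eigenvalue distribution for band random matrices.
\emph{Theoret. and Math. Phys.}, 90:108--118, 1992.

\bibitem{Shch}
M.~Shcherbina.
On fluctuations of eigenvalues of random band matrices.
\emph{J. Stat. Phys.}, 161:73--90, 2015. arXiv:1504.05762.

\bibitem{Sod}
S.~Sodin.
Random matrices, non-backtracking walks, and orthogonal polynomials.
\emph{J. Math. Phys.}, 48:123503, 2007. arXiv:math-ph/0703043.

\end{thebibliography}
\end{document}
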